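# The Exact Price of Total Variation Denoising on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising, also called the graph fused lasso, is a standard estimator for signals on graphs. It is known to be minimax optimal on paths and nearly so on grids, but its optimality on general graphs has remained open. In this work we determine exactly how far from optimal it can be. Let $R$ be the minimax risk over a total variation ball on a weighted graph with $n$ vertices, and let $L=\log(en/R)$. We show that the fused lasso has risk $O(R\sqrt L+L\sqrt R)$ on every graph and for every radius. We also construct graphs on which this bound is attained, for every order of $R$, even if an oracle tunes the estimator. In particular, the worst-case loss against the minimax risk is $\Theta(\sqrt L)$ as soon as $R\ge L$. The proof routes the noise through the graph as a flow of small congestion. It rests on an inequality for Lipschitz images of Gaussian noise that has no logarithmic loss.

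## 1 Introduction

Many regression problems come with a graph that says which observations should have similar values. Total variation denoising [18, 20] uses this information by penalising the absolute differences along the edges. It is a convex method that preserves jumps and can be run on any graph.

Whether it uses the data efficiently is understood only for special graphs. On the path it attains the minimax rate over total variation balls [10, 15]. On grids it does so up to logarithmic factors, by the upper bounds of Hütter and Rigollet [11] and the lower bounds of Sadhanala, Wang and Tibshirani [19]. The latter authors leave general graphs as an open problem. The available general bounds depend on the pseudoinverse of the incidence matrix [11, 21], or only on the number of vertices, as in the work of Padilla et al. [17]. Both kinds can miss the minimax rate by a power of $n$. Recent papers give pointwise formulas for the estimator [4] and a finer analysis of the planar grid [22]. Convexity alone does not settle the question, since least squares over a convex set can be polynomially suboptimal [5].

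In this work we answer it up to universal constants. With $R$ the minimax risk and $L=\log(en/R)$, the largest risk that the optimally tuned fused lasso can have is of order
$$
R\sqrt{L}+L\sqrt{R}.
$$
Theorem 7 gives the upper bound for all connected weighted graphs, with no assumption on degrees, weights or spectrum. Theorem 10 gives the matching lower bound, which covers every data-driven choice of the penalty. Both results also hold for constrained least squares.

The main step is theorem 6, which bounds the congestion needed to route white noise in terms of the isoperimetric constants of disjoint vertex sets. Its proof follows the pattern of Nash's argument for heat kernels [16], in which a functional inequality forces an energy to decay. The inequality that we need is theorem 5. To the best of our knowledge, both theorems are new.

## 2 Preliminaries

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and edge weights $w_e>0$. For $\theta\in\mathbb R^V$ and $S\subset V$ we write
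$$
\mathrm{TV}(\theta)=\sum_{uv\in E}w_{uv}|\theta_u-\theta_v|,\qquad \mathrm{cut}(S)=\mathrm{TV}(\mathbf 1_S),\qquad \theta(S)=\sum_{u\in S}\theta_u .
$$
The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $c,C$ are positive universal constants that may change from line to line.

We observe $y=\theta^*+\xi$, where $\xi\sim N(0,I_n)$ and $\mathrm{TV}(\theta^*)\le t$ for some $t>0$. Other noise levels follow by scaling. The **minimax risk** is
$$
R(G,t)=\inf_{\hat\theta}\ \sup_{\mathrm{TV}(\theta^*)\le t}\mathbb E\|\hat\theta-\theta^*\|^2 .
$$
It lies in $[1,n]$, because the class contains all constant signals and $y$ has risk $n$. The **fused lasso** with parameter $\lambda\ge0$ is
$$
\hat\theta_\lambda(y)=\arg\min_\theta\ \tfrac12\|y-\theta\|^2+\lambda\,\mathrm{TV}(\theta).
$$
The **constrained estimator** $\tilde\theta$ is the projection of $y$ onto $\{\mathrm{TV}\le t\}$. By Lagrange duality it equals $\hat\theta_\lambda(y)$ for some $\lambda$ that depends on $y$.

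### 2.1 Flows

Orient the edges arbitrarily and let $A$ be the vertex-edge incidence matrix. A flow $\delta\in\mathbb R^E$ changes a signal by $A\delta$. The changes that can be made within the capacities $w$ form the symmetric polytope
$$
K=\{A\delta : |\delta_e|\le w_e\text{ for all }e\in E\},
$$
and $\mathrm{TV}(\theta)=\max_{z\in K}\langle z,\theta\rangle$. Thus $\lambda K$ consists of the signals that can be routed with congestion $\lambda$. We use the following standard consequences of convex duality (see Chambolle [3]).

1. The residual $y-\hat\theta_\lambda(y)$ is the projection of $y$ onto $\lambda K$. In particular, $\hat\theta_\lambda$ is odd and 1-Lipschitz, and $\|\hat\theta_\lambda(y)\|=\mathrm{dist}(y,\lambda K)$.
2. It holds that $\langle y-\hat\theta_\lambda,\hat\theta_\lambda\rangle=\lambda\,\mathrm{TV}(\hat\theta_\lambda)$.
3. The maximum in
$$
\mathrm{dist}^2(y,\lambda K)=\max_\theta\ 2\langle y,\theta\rangle-\|\theta\|^2-2\lambda\,\mathrm{TV}(\theta)\tag{1}
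$$
is attained at $\hat\theta_\lambda(y)$.

The next lemma is a form of the usual basic inequality. It ties the error to the part of the noise that cannot be routed.

**Lemma 1 (Error and Unrouted Noise).** *If $\mathrm{TV}(\theta^*)\le t$, then for every $\lambda\ge0$,*
$$
\mathrm{dist}^2(\xi,\lambda K)\le\|\hat\theta_\lambda(y)-\theta^*\|^2\le \mathrm{dist}^2(\xi,\lambda K)+4\lambda t .
$$
*The upper bound also holds for $\tilde\theta$.*

*Proof.* Let $\Delta=\hat\theta_\lambda-\theta^*$. The lower bound holds because $\xi-\Delta=y-\hat\theta_\lambda\in\lambda K$. Let $z$ be the projection of $\xi$ onto $\lambda K$. We have
$$
\langle\xi-\Delta,\Delta\rangle\ge\lambda\,\mathrm{TV}(\hat\theta_\lambda)-\lambda t,\qquad \langle z,\Delta\rangle\le\lambda\,\mathrm{TV}(\hat\theta_\lambda)+\lambda t .
$$
Hence $\|\Delta\|^2\le\|\xi-z\|\|\Delta\|+2\lambda t$, which gives the upper bound. For $\Delta=\tilde\theta-\theta^*$, the same inequality follows from $\|\Delta\|^2\le\langle\xi,\Delta\rangle$ and $\mathrm{TV}(\Delta)\le2t$. ∎

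### 2.2 The Isoperimetric Profile

For $2\le k\le n$ we define
$$
\psi_k=\min_{S_1,\dots,S_k}\ \max_{j\le k}\frac{\mathrm{cut}(S_j)}{\sqrt{|S_j|}},
$$
where the minimum runs over pairwise disjoint nonempty sets. For $k>n$ we set $\psi_k=\infty$. Apart from the square root, these are the multiway expansion constants of Lee, Oveis Gharan and Trevisan [13]. They bound the minimax risk from below through the following classical result.

**Theorem 2 (Birgé and Massart [1, Proposition 5]; see also [19, Lemma 8]).** *There is a universal $c_1\in(0,1]$ such that for all $m\ge2$ and $r>0$, the minimax squared error for estimating $a\in\mathbb R^m$ with $\|a\|_1\le r$ from one draw of $N(a,I_m)$ is at least*
$$
c_1\min\left\{r^2,\ r\sqrt{\log(e+m/r)},\ m\right\}.\tag{2}
$$

Let $S_1,\dots,S_m$ attain $\psi_m$. The map $a\mapsto\sum_j a_j\mathbf 1_{S_j}/\sqrt{|S_j|}$ is an isometry, and the image of $a$ has total variation at most $\psi_m\|a\|_1$. Therefore (2) with $r=t/\psi_m$ is a lower bound on $R(G,t)$ for every $2\le m\le n$.

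## 3 Upper Bound

By lemma 1, we have to route most of the noise with small congestion. We first prove two deterministic lemmas on families of nonnegative functions. With them we show that the unrouted noise has large total variation as long as it has large norm. By (1), its norm then decreases quickly as the congestion grows.

### 3.1 Families of Nonnegative Functions

The profile is defined through disjoint sets, while the functions that we construct will overlap. The first lemma separates them by the correlated rounding of Kleinberg and Tardos [12].

**Lemma 3 (Overlapping Functions).** *For every finite family of functions $F_x:V\to[0,\infty)$ and every $2\le k\le n$,*
$$
\sum_x\|F_x\|\le\sqrt k\,\Big\|\sum_xF_x\Big\|+\frac5{\psi_k}\sum_x\mathrm{TV}(F_x).
$$

*Proof.* Put $a=\sum_xF_x$. Where $a(u)>0$, let $q_u(x)=F_x(u)/a(u)$. Draw independent pairs $(x_i,\zeta_i)$, $i\ge1$, each consisting of a uniform index and an independent uniform number in $[0,1]$. Let $X_u$ be the first $x_i$ with $\zeta_i<q_u(x_i)$. Then $X_u$ has law $q_u$. By looking at the first pair accepted by $u$ or $v$, we see that $\mathbb P(X_u\ne X_v)\le\|q_u-q_v\|_1$.

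Set $H_x(u)=a(u)\mathbf 1\{X_u=x\}$, and $H_x(u)=0$ if $a(u)=0$. These functions have disjoint supports, their sum is $a$, and $\mathbb EH_x=F_x$.

Fix $u,v$ with $a(u)\le a(v)$, and let $\ell=\sum_x|F_x(u)-F_x(v)|$. Then $a(v)-a(u)\le\ell$. If $a(u)>0$, then also $a(u)\|q_u-q_v\|_1\le\ell+a(v)-a(u)\le2\ell$. Hence
$$
\mathbb E\sum_x|H_x(u)-H_x(v)|=a(v)-a(u)+2a(u)\,\mathbb P(X_u\ne X_v)\le5\ell ,
$$
where the probability term is absent if $a(u)=0$. It follows that $\mathbb E\sum_x\mathrm{TV}(H_x)\le5\sum_x\mathrm{TV}(F_x)$.

Every $f\ge0$ satisfies
$$
\mathrm{TV}(f)=\int_0^\infty\mathrm{cut}(\{f>s\})\,ds,\qquad\|f\|\le\int_0^\infty|\{f>s\}|^{1/2}\,ds .
$$
So if $\mathrm{TV}(f)<\psi_k\|f\|$, the support of $f$ contains a set $S$ with $\mathrm{cut}(S)<\psi_k\sqrt{|S|}$. This can happen for at most $k-1$ of the $H_x$. By Cauchy–Schwarz, their norms sum to at most $\sqrt k\|a\|$. Thus
$$
\sum_x\|H_x\|\le\sqrt k\,\|a\|+\psi_k^{-1}\sum_x\mathrm{TV}(H_x).
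$$
We take expectations and use $\|F_x\|\le\mathbb E\|H_x\|$. ∎

The second lemma builds such a family on a metric space whose balls contain few points. Standard random partitions would lose a logarithm here. We avoid this loss by exploiting that smaller pieces have a larger sum of Euclidean norms.

**Lemma 4 (Bump Functions).** *Let $d$ be a pseudometric on $V$, and let $r:V\to[0,\infty)$ satisfy $|r(u)-r(v)|\le d(u,v)/2$. Let $U\subset\{r>0\}$ and $m>0$ be such that $|\{x\in U:d(u,x)<r(u)\}|\le m$ for all $u\in U$. Then there is a finite family $\mathcal F$ of nonnegative functions on $V$ with*

*(a) $\sum_{F\in\mathcal F}\|F\|\ge\frac1{768\sqrt m}\sum_{u\in U}r(u)$,*

*(b) $\sum_{F\in\mathcal F}F(v)\le r(v)$ for all $v\in V$,*

*(c) $\sum_{F\in\mathcal F}|F(u)-F(v)|\le d(u,v)$ for all $u,v\in V$.*

*Proof.* For $i\ge0$ let $m_i=4^{-i}m$ and $\tau_i=2^{-i/2}$, and note that $\sum_i\tau_i<4$. Define the symmetric kernels and neighbourhoods
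$$
g_i(u,x)=\big(\tau_i\min\{r(u),r(x)\}-d(u,x)\big)_+,\qquad N_i(u)=\{x:g_i(u,x)>0\}.
$$
Let $U_0=U$ and
$$
U_{i+1}=\{u\in U_i:|N_{i+1}(u)\cap U_i|\le m_{i+1}\}.
$$
Then for all $i$,
$$
|N_i(u)\cap U_i|\le m_i\qquad\text{for }u\in U_i .\tag{3}
$$
Every $u\in U$ lies in $N_i(u)$, so $U_i$ is empty once $m_i<1$.

For $v\in V$, let $\kappa_i(v)$ be the $(\lfloor m_i\rfloor+1)$-th largest entry of the list $(g_i(v,x))_{x\in U_i}$, padded with zeros. For $x\in U_i$ put
$$
h_{i,x}(v)=\big(g_i(v,x)-\kappa_i(v)\big)_+,\qquad F_{i,x}=\frac{\tau_i}{24m_i}\,h_{i,x}.
$$
The family $\mathcal F$ consists of all $F_{i,x}$.

For fixed $i$ and $v$, at most $m_i$ of the values $h_{i,x}(v)$ are nonzero, and each is at most $r(v)$. This gives (b). The functions $g_i(\cdot,x)$ are $\frac32$-Lipschitz, and so is their order statistic $\kappa_i$. Therefore $\sum_x|h_{i,x}(u)-h_{i,x}(v)|\le6m_i\,d(u,v)$, which gives (c).

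For (a), observe from (3) that $\kappa_i$ vanishes on $U_i$. By symmetry, each $h_{i,x}$ is nonzero on at most $m_i$ points of $U_i$. Cauchy–Schwarz yields
$$
\sum_{x\in U_i}\|h_{i,x}\|\ge m_i^{-1/2}\sum_{u,x\in U_i}g_i(u,x).
$$
If $u\in U_i\setminus U_{i+1}$, then more than $m_i/4$ points $x\in U_i$ lie in $N_{i+1}(u)$. Each of them has $r(x)\ge r(u)/2$, and hence
$$
g_i(u,x)\ge(\tau_i-\tau_{i+1})\,r(u)/2\ge\tau_i\,r(u)/8 .
$$
It follows that
$$
\sum_{x\in U_i}\|F_{i,x}\|\ge\frac{\tau_i^2}{768\sqrt{m_i}}\sum_{u\in U_i\setminus U_{i+1}}r(u).
$$
Since $\tau_i^2/\sqrt{m_i}=1/\sqrt m$, summing over $i$ proves (a). ∎

### 3.2 Lipschitz Images of Gaussian Noise

We can now prove the central inequality. We measure the distance between two vertices by the probability that a level set of a random signal separates them. Gaussian isoperimetry shows that large groups of vertices at small distance carry only part of the energy. Lemma 4 applies to the rest.

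**Theorem 5 (Energy and Total Variation).** *There is a universal $C_0\ge1$ with the following property. Let $\Theta:\mathbb R^V\to\mathbb R^V$ be odd and 1-Lipschitz, and let $\theta=\Theta(\xi)$. Then for all $2\le k\le n$,*
$$
\mathbb E\|\theta\|^2\le C_0\left(k+\frac{\mathbb E\,\mathrm{TV}(\theta)}{\psi_k}\right).
$$

*Proof.* Write $D=\mathbb E\|\theta\|^2$ and $T=\mathbb E\,\mathrm{TV}(\theta)$, and assume $D>0$. For $s>0$ let
$$
\Omega_{u,s}=\{\theta_u>s\},\qquad p_{u,s}=\mathbb P(\Omega_{u,s}),\qquad d_s(u,v)=\mathbb P(\Omega_{u,s}\,\triangle\,\Omega_{v,s}).
$$
Since $\Theta$ is odd, we have $p_{u,s}\le1/2$.

*Step 1: choosing levels.* The function $f(s)=\sum_{uv\in E}w_{uv}d_s(u,v)$ satisfies
$$
\int_1^2\sum_{s\in\alpha2^{\mathbb Z}}sf(s)\,\frac{d\alpha}\alpha=\int_0^\infty f(s)\,ds=\mathbb E\,\mathrm{TV}(\theta_+)=\frac T2 .
$$
As $\log2>1/2$, we can fix $\alpha$ such that
$$
\sum_ssf(s)\le T .\tag{4}
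$$
Here and below, $s$ runs over $\alpha2^{\mathbb Z}$. For $x>0$ we have
$$
\tfrac14x^2\le\sum_{s<x}s^2\le\tfrac43x^2,\qquad\sum_{s<x}s\le2x .\tag{5}
$$
Hence $\Sigma=\sum_{u,s}s^2p_{u,s}$ is finite and at least $D/8$.

*Step 2: clusters.* Give the pair $(u,s)$ the mass $s^2$, and let $M=3000$. We call a finite set $\mathcal B$ of pairs a *cluster* if its total mass $\mu$ is at least $M$ and there is an event $\Omega$ of probability $p>0$ such that
$$
\mathbb P(\Omega_{u,s}\triangle\Omega)\le p/20\qquad\text{for all }(u,s)\in\mathcal B .
$$
We claim that every cluster satisfies
$$
\sum_{(u,s)\in\mathcal B}s^2p_{u,s/2}\ge8\sum_{(u,s)\in\mathcal B}s^2p_{u,s}.\tag{6}
$$

Let $X=\mu^{-1}\sum_{\mathcal B}s^2\mathbf 1\{\theta_u>s\}$, and let $\Gamma$ be the set of noise vectors for which $X\ge0.9$. Since $\mathbb E[(1-X)\mathbf 1_\Omega]\le p/20$, Markov's inequality gives $\mathbb P(\Gamma)\ge p/2$.

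Let $\Gamma'$ be the open Euclidean 7-neighbourhood of $\Gamma$. Take $\xi'\in\Gamma'$ and $\xi\in\Gamma$ at distance less than 7, with images $\theta'$ and $\theta$. A pair with $\theta_u>s$ and $\theta'_u\le s/2$ has $s<2|\theta_u-\theta'_u|$. By (5), the total mass of such pairs is at most
$$
\tfrac{16}3\|\theta-\theta'\|^2\le\tfrac{16}3\cdot49<\mu/10 .
$$
So the pairs of $\mathcal B$ with $\theta'_u>s/2$ have mass at least $0.8\mu$. Consequently,
$$
\sum_{\mathcal B}s^2p_{u,s/2}\ge0.8\,\mu\,\mathbb P(\Gamma').\tag{7}
$$
The left side is at most $\mu/2$, which shows that $\mathbb P(\Gamma')\le5/8$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [2] states that $\Phi^{-1}(\mathbb P(\Gamma'))\ge\Phi^{-1}(\mathbb P(\Gamma))+7$. The derivative of $\log\Phi$ is decreasing and exceeds $1/2$ at $\Phi^{-1}(5/8)$. Therefore $\mathbb P(\Gamma')\ge e^{7/2}p/2\ge16p$. By (7), the left side of (6) is at least $12.8\,\mu p$. Its right side is at most $8.4\,\mu p$, which proves the claim.

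*Step 3: removing the clusters.* Choose a finite set $\mathcal P$ of pairs with $p_{u,s}>0$ that contributes at least $3\Sigma/4$ to $\Sigma$. Remove a maximal family of disjoint clusters from $\mathcal P$, and call the remainder $\mathcal U$. By (6), the removed pairs contribute at most
$$
\tfrac18\sum_{u,s}s^2p_{u,s/2}=\Sigma/2 .
$$
Thus $\mathcal U$ contains no cluster, and
$$
\sum_{(u,s)\in\mathcal U}s^2p_{u,s}\ge\Sigma/4\ge D/32 .\tag{8}
$$

*Step 4: conclusion.* For each level $s$ that occurs in $\mathcal U$, we apply lemma 4 with
$$
d=d_s,\qquad r(v)=p_{v,s}/20,\qquad U=\{u:(u,s)\in\mathcal U\},\qquad m=M/s^2 .
$$
The function $r$ is $\frac1{20}$-Lipschitz. The condition on balls holds because a ball with more than $m$ points would give a cluster in $\mathcal U$.

Multiply the resulting functions by $s$, and let $\mathcal F$ be the union of these families over all levels. By (a) and (8), we have $\sum_{\mathcal F}\|F\|\ge cD$. By (b) and (5), we have $\sum_{\mathcal F}F(v)\le\mathbb E|\theta_v|$, so $\|\sum_{\mathcal F}F\|\le\sqrt D$. By (c) and (4), we have $\sum_{\mathcal F}\mathrm{TV}(F)\le T$. Lemma 3 now gives
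$$
cD\le\sqrt{kD}+5T/\psi_k .
$$
The theorem follows from $\sqrt{kD}\le cD/2+k/(2c)$. ∎

### 3.3 Routing the Noise

Theorem 5 applies to the unrouted noise itself. It shows that an additional congestion of order $1/\psi_k$ suffices to halve an unrouted energy of order $k$.

**Theorem 6 (Routing White Noise).** *For an integer $k\ge2$ let*
$$
\lambda_k=C_0\sum_{i\ge0}\frac1{\psi_{2^ik}} .
$$
*Then $\mathbb E\,\mathrm{dist}^2(\xi,\lambda_kK)\le2C_0k$. Consequently, both $\hat\theta_{\lambda_k}$ and $\tilde\theta$ have risk at most*
$$
2C_0k+4C_0\,t\sum_{i\ge0}\frac1{\psi_{2^ik}}\tag{9}
$$
*on $\{\mathrm{TV}\le t\}$.*

*Proof.* Write $D(\lambda)=\mathbb E\,\mathrm{dist}^2(\xi,\lambda K)$. We use downward induction on $k$. If $k>n$, then $\lambda_k=0$ and $D(0)=n$.

Let $k\le n$ and $\theta=\hat\theta_{\lambda_k}(\xi)$, so that $\mathbb E\|\theta\|^2=D(\lambda_k)$. We use $\theta$ as a competitor in (1) at $\lambda_{2k}=\lambda_k-C_0/\psi_k$. Together with theorem 5, this gives
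$$
D(\lambda_{2k})\ge D(\lambda_k)+\frac{2C_0}{\psi_k}\,\mathbb E\,\mathrm{TV}(\theta)\ge3D(\lambda_k)-2C_0k .
$$
By induction $D(\lambda_{2k})\le4C_0k$, so $D(\lambda_k)\le2C_0k$. The risk bound follows from lemma 1. ∎

It remains to compare (9) with the minimax risk.

**Theorem 7 (Upper Bound on Every Graph).** *Let $R=R(G,t)$ and $L=\log(en/R)$. There is a $\lambda$, depending only on $G$ and $t$, such that*
$$
\sup_{\mathrm{TV}(\theta^*)\le t}\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le C\big(R\sqrt L+L\sqrt R\big).
$$
*The same bound holds for $\tilde\theta$.*

*Proof.* Let $\bar R=R/c_1\ge1$ and $k=\lfloor\bar R\rfloor+1$. For $m=2^ik\le n$ put $r_i=t/\psi_m$. Since $m>\bar R$, the lower bound (2) forces
$$
r_i^2\le\bar R\qquad\text{or}\qquad r_i\sqrt{\log(e+m/r_i)}\le\bar R .
$$
In both cases $r_i\le\bar R\le k$, so $\log(e+m/r_i)\ge\log(e+2^i)\ge(i+1)/2$. Hence
$$
r_i\le\sqrt{\bar R}+\bar R\sqrt{2/(i+1)} .
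$$
At most $2L$ indices $i$ satisfy $2^ik\le n$. Therefore $\sum_ir_i\le2L\sqrt{\bar R}+4\bar R\sqrt L$. We insert this and $k\le2\bar R$ into (9). ∎

### 3.4 Overview

Table 1 lists what (9) gives in several cases. For the first two rows we take $k$ of order $1+n^{1/3}t^{2/3}$ and $1+t$, respectively. They recover the bounds of [17] and [11], which were proved by unrelated methods. In the third row the sum in (9) is geometric, and the proof of theorem 7 shows that $r_0\le\bar R$. On such graphs the fused lasso is minimax up to a constant.

| Graph | Profile | Order of the risk bound |
|---|---|---|
| Connected, unweighted | $\psi_k\ge\sqrt{k/n}$ | $1+n^{1/3}t^{2/3}$ |
| Square grid | $\psi_k\ge c$ | $1+t\log n$ |
| Growing profile | $\psi_{2^ik}\ge a2^{\beta i}\psi_k$ for fixed $a,\beta>0$ | $R$ |
| Arbitrary | arbitrary | $R\sqrt L+L\sqrt R$ |

*Table 1: Consequences of theorem 6.*

The bound (9) need not be tight on a given graph. On grids of dimension three, for example, [11] gives a smaller power of the logarithm. We show next that the last row cannot be improved.

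## 4 Lower Bound

We need a graph on which the minimax risk is small although the noise is hard to route. We obtain it by rewiring the vertical edges of the grid, so that the boundary of a set can move at every scale without getting longer. The construction resembles the hierarchical lattices used for directed polymers [7].

### 4.1 The Rewired Grid

Let $n=4^J$. The vertices of the unweighted graph $H_J$ are the pixels of a $2^J\times2^J$ image. We use the usual quadtree of dyadic squares, in which each square of side at least 2 has four children. There are two kinds of edges.

1. Horizontally adjacent pixels are joined.
2. In the first and in the last column of each dyadic square of side $2\ell$, every pixel of the upper half is joined to the pixel $\ell$ rows below it.

For estimation, this graph behaves like the ordinary grid. The next lemma is the analogue for $H_J$ of a theorem of Cohen, DeVore, Petrushev and Xu [6]. We prove it in appendix A.

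**Lemma 8 (Haar Coefficients).** *If $\mathrm{TV}(\theta)\le t$ on $H_J$, then the $i$-th largest absolute value among the coefficients of $\theta$ on the nonconstant orthonormal Haar wavelets is at most $Ct/i$.*

For routing, the graph is harder. We show this by growing a set scale by scale in the direction of the noise, as is done on the ordinary grid in [8, 14]. Call a dyadic square a *right square* if it is one of the two right children of its parent.

**Lemma 9 (Sets That Collect Noise).** *Let $Q$ be a right square of side $s=2^j$ with $j\ge14$. There is an event of probability at least $1/2$, depending only on the noise in $Q$, on which some $S\subset Q$ satisfies*
$$
|S|=s^2/2,\qquad\mathrm{cut}(S)=2s,\qquad\xi(S)\ge js/12 .
$$

*Proof.* We define a set $S(B)\subset B$ for every dyadic square $B$ of side at least 2. For side 2 it is the left column. Otherwise let $B_{11},B_{12}$ be the upper and $B_{21},B_{22}$ the lower children, each pair listed from left to right. Put $Z=\xi(B_{11}\cup B_{12})-\xi(B_{21}\cup B_{22})$ and
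$$
S(B)=\begin{cases}B_{11}\cup S(B_{12})\cup S(B_{21})&\text{if }Z>0,\\ S(B_{11})\cup B_{21}\cup S(B_{22})&\text{if }Z\le0.\end{cases}
$$
By induction, $S(B)$ contains half of $B$ and meets each row of $B$ in an initial segment. It contains the first column, avoids the last column, and cuts no vertical edge inside $B$.

The first column of the right square $Q$ is not an outer column of any larger dyadic square. So $S(Q)$ cuts no vertical edge at all. It cuts two horizontal edges in each row, which gives $\mathrm{cut}(S(Q))=2s$.

Let $Y(B)=\xi(S(B))-\xi(B)/2$. This quantity does not change when a constant is added to $\xi$ on $B$. The values of $Y$ on the children of $B$ are therefore independent of $Z$. If $Z>0$, then
$$
Y(B)=Y(B_{12})+Y(B_{21})+\tfrac12\big(\xi(B_{11})-\xi(B_{22})\big),
$$
and the last term has conditional mean $Z/4$ given $Z$. The case $Z\le0$ is symmetric. So the mean $\mu_i$ of $Y$ on squares of side $2^i$ satisfies $\mu_1=0$ and
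$$
\mu_i=2\mu_{i-1}+\tfrac14\mathbb E|Z|=2\mu_{i-1}+\tfrac14\sqrt{2/\pi}\;2^i .
$$
Hence $\mu_j\ge(j-1)s/6$.

Let $W$ be the maximum of $\xi(S)$ over all sets $S$ that can occur as $S(Q)$. Then $\mathbb EW\ge\mu_j$, and $\mathrm{Var}\,W\le s^2/2$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, $W\ge(j-7)s/6\ge js/12$ with probability at least $1/2$. ∎

### 4.2 Failure of Every Tuning

A small penalty leaves the sets of lemma 9 in the estimate, while a large penalty erases isolated spikes of the signal. Together, the two effects match theorem 7.

**Theorem 10 (Matching Lower Bound).** *Let $n=4^J$ and $\rho\ge1$ be such that $L=\log(en/\rho)\ge100$, and put $t=\max\{\sqrt\rho,\rho/\sqrt L\}$. There is a graph $G$, obtained from $H_J$ by attaching one vertex with one weighted edge, for which the following hold.*

1. *$R(G,t)\le C\rho$.*
2. *There is a $\theta^*$ with $\mathrm{TV}(\theta^*)\le t$ such that, with probability at least $1/4$,*
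$$
\inf_{\lambda\ge0}\|\hat\theta_\lambda(y)-\theta^*\|^2\ge c\big(\rho\sqrt L+L\sqrt\rho\big).
$$

*If $\rho\ge L^{3/2}$, both statements also hold for the unweighted graph $G=H_J$.*

*Proof.* Let $j$ be the largest integer with $n/(2\cdot4^j)\ge\rho$, and put $s=2^j$ and $\lambda_*=j/48$. Then $L/2\le j\le L$ and $\lambda_*\ge1$. There are $n/(2s^2)\ge\rho\ge t$ right squares of side $s$.

Let $h=\sqrt{\lambda_*t}$. Attach a new vertex $v$ to the upper left pixel $u$ by an edge of weight $h/\lambda_*$, and let $\theta^*=h\mathbf 1_{\{v\}}$. Then $\mathrm{TV}(\theta^*)=t$. Since $u$ lies in no right square, lemma 9 remains valid in $G$.

*The minimax risk.* We estimate the value at $v$ and the constant Haar coefficient by their observations. We soft threshold all other Haar coefficients at $\tau=\sqrt{2L}$. For a coefficient $a$, soft thresholding has risk at most $e^{-\tau^2/2}+\min\{a^2,1+\tau^2\}$ (see [9]). By lemma 8, the total risk at any signal with total variation at most $t$ is bounded by
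$$
2+ne^{-L}+\sum_{i\ge1}\min\Big\{\frac{C^2t^2}{i^2},\,3L\Big\}\le C\rho+C\min\{t^2,t\sqrt L\}\le C\rho .
$$

*Small penalties.* The events of lemma 9 for the right squares of side $s$ are independent. With probability at least $1/2$, at least half of them occur. Suppose this happens, let $\lambda\le\lambda_*$, and put $\Delta=\hat\theta_\lambda-\theta^*$. Since $\xi-\Delta\in\lambda K$, each of the corresponding sets satisfies
$$
\Delta(S)\ge\xi(S)-\lambda_*\mathrm{cut}(S)\ge2\lambda_*s .
$$
By Cauchy–Schwarz, each set contributes at least $8\lambda_*^2$ to $\|\Delta\|^2$. The sets are disjoint, so $\|\Delta\|^2\ge4t\lambda_*^2\ge\lambda_*t$.

*Large penalties.* Suppose that $\xi_v\le0$. This has probability $1/2$ and is independent of the previous event. Let $\lambda\ge\lambda_*$ and $\hat\theta=\hat\theta_\lambda(y)$. If $\hat\theta_v>\hat\theta_u$, optimality in the coordinate $v$ gives $\hat\theta_v=y_v-\lambda h/\lambda_*\le0$, and the error is at least $h^2$. Otherwise,
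$$
\hat\theta_u^2+(\hat\theta_v-h)^2\ge h^2/2=\lambda_*t/2 .
$$
Since $\lambda_*t\ge c(\rho\sqrt L+L\sqrt\rho)$, the second statement follows.

*The unweighted case.* Let $\rho\ge L^{3/2}$, so that $t\ge L\ge3\lambda_*$. Every dyadic square of side 4 contains a vertex of degree 3 together with its neighbours. Choose $q=\lfloor t/(3\lambda_*)\rfloor$ such vertices in distinct squares of side 4 that lie outside the right squares of side $s$. This is possible because $q\le\rho\le n/32$. Let $\theta^*$ equal $\lambda_*$ on these vertices and zero elsewhere.

Only the argument for large penalties changes. With probability at least $1/2$, independently of the noise in the right squares of side $s$, at least half of the chosen vertices $v$ have $\xi_v\le0$. For each of these, either $\hat\theta_v=y_v-3\lambda\le0$, or some neighbour has a fitted value of at least $\hat\theta_v$. As before, $v$ and its neighbours contribute at least $\lambda_*^2/2$ to the error. The total is at least $q\lambda_*^2/4\ge\lambda_*t/24$. ∎

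Comparing the second statement with theorem 7 shows that $R(G,t)$ is in fact of order $\rho$. The lower bound holds for all $\lambda$ simultaneously, so it covers the constrained estimator and any rule that selects $\lambda$ from the data. In the excluded range $L<100$, theorem 7 already matches the minimax risk up to a constant.

## 5 Conclusion

We have shown that on every graph the fused lasso has risk at most of order $R\sqrt L+L\sqrt R$ (theorem 7), and that no smaller function of $n$ and $R$ is possible (theorem 10). The worst-case loss against the minimax risk is therefore of order $\sqrt{\log(en/R)}$ when $R\ge L$. It rises to order $\log n$ when $R$ is bounded.

These results describe the worst graph. They do not give the exact logarithmic factor on each individual graph, and it would be interesting to find a combinatorial formula for it. We have also made no attempt to optimise the constants, which are large. Finally, theorem 5 relies on Gaussian isoperimetry, and we do not know whether the bound of theorem 7 holds for all sub-Gaussian noise.

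## Appendix A: Haar Coefficients on the Rewired Grid

We prove lemma 8. For a vertex set $B$, let $m(B)$ be the variation of $\theta$ along the edges with both ends in $B$. For a dyadic square $Q$ of side $s\ge2$, fix a child $Q'$ with the largest value of $m$, and put $b(Q)=m(Q)-m(Q')$. Let $o(Q)$ be the range of the four averages of $\theta$ over the children of $Q$, and put $g(Q)=s\cdot o(Q)$.

Each of the three Haar coefficients of $Q$ is at most $g(Q)$ in absolute value. It therefore suffices to show that for all $\varepsilon>0$,
$$
\#\{Q:g(Q)>\varepsilon\}\le Ct/\varepsilon .\tag{10}
$$

*Step 1: counting squares with large $b$.* Let $N(Q)$ be the number of dyadic squares $B\subseteq Q$ with $b(B)>\varepsilon$. We show by induction that
$$
N(Q)\le\big(2m(Q)/\varepsilon-1\big)_+ .
$$
For a single pixel both sides vanish. The values of $m$ on the children of $Q$ sum to at most $m(Q)$. If at least two children have $m>\varepsilon/2$, this gives $N(Q)\le1+2m(Q)/\varepsilon-2$. Otherwise,
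$$
N(Q)\le\mathbf 1\{b(Q)>\varepsilon\}+\big(2m(Q')/\varepsilon-1\big)_+ ,
$$
and the claim follows from $m(Q)=m(Q')+b(Q)$. In particular,
$$
\#\{Q:b(Q)>\varepsilon\}\le2t/\varepsilon .\tag{11}
$$

*Step 2: comparing averages.* Call two distinct dyadic squares $B_1,B_2$ of side $\ell$ *linked* if, for each $i$, an edge joins the $i$-th row of $B_1$ to the $i$-th row of $B_2$. The union of these two rows is then connected, so their averages differ by at most its variation. Averaging over $i$ shows that the averages of $\theta$ over $B_1$ and $B_2$ differ by at most $m(B_1\cup B_2)/\ell$.

Let $Q$ have side $s\ge4$, and arrange its sixteen grandchildren in a $4\times4$ array. The links turn the upper two rows into a $2\times4$ ladder, and likewise the lower two rows. The two ladders are joined by four disjoint links in the outer columns. So the link graph stays connected when the grandchild $Q''=(Q')'$ is removed.

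Along a simple path of links that avoids $Q''$, every edge of $H_J$ is counted at most twice, and no edge inside $Q''$ is counted. The averages over the other fifteen grandchildren thus lie in an interval $I$ of length
$$
\frac{2\big(m(Q)-m(Q'')\big)}{s/4}=\frac{8\big(b(Q)+b(Q')\big)}s .
$$
The average over $Q''$ is within $o(Q')$ of $I$. Hence the average over $Q'$ is within $o(Q')/4$ of $I$, while the averages over the other three children lie in $I$. Multiplying by $s$, we obtain
$$
g(Q)\le8\big(b(Q)+b(Q')\big)+\tfrac12g(Q').
$$
A square of side 2 is connected, so it satisfies $g(Q)\le2b(Q)$.

*Step 3: summing up.* Let $Q_0=Q$ and $Q_{i+1}=Q_i'$, down to side 2. Iterating step 2 gives
$$
g(Q)\le24\sum_{i\ge0}2^{-i}b(Q_i).
$$
If $g(Q)>\varepsilon$, then $b(Q_i)>(3/2)^i\varepsilon/96$ for some $i$. For fixed $i$, the map $Q\mapsto Q_i$ is injective. By (11), the left side of (10) is therefore at most
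$$
\sum_{i\ge0}\frac{192\,t}{(3/2)^i\,\varepsilon}=\frac{576\,t}\varepsilon .
$$
This proves (10) and lemma 8. ∎
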